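# A Short Proof of the Focused No Free Lunch Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is presented of the Focused No Free Lunch theorem of Whitley and Rowe. For any set of deterministic, non-repeating search algorithms on a finite space, the theorem says that the smallest set of functions which contains a given function, and over which the algorithms have identical traces, is an orbit of a permutation group. The proof reads the equations that define a trace as equations for the function. This replaces both the uniqueness argument and the counting argument of the standard proof. The same reading gives the Sharpened No Free Lunch theorem. For two algorithms limited to $m$ steps, it also shows exactly when their traces can be exchanged, and it places every function in a focused set of at most $(2m)^m$ functions.

**Keywords:** No Free Lunch, black box search, permutation groups

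## 1. INTRODUCTION

This paper simplifies the proof that particular search algorithms can perform identically over a set of functions which is not closed under permutation. Whitley and Rowe [10] call such a set *focused*. Their central result, Lemma 1 of [10], identifies the smallest focused set containing a function as an orbit. We prove it in full as Theorem 2.

Their argument has two parts. The first is that every algorithm maps functions bijectively to traces, which they import from earlier No Free Lunch theory. The second is a brief passage from bijections to orbits. The first part carries the work, and it is the part we simplify. The second we keep. The complete proof then takes two short paragraphs and uses no earlier result.

The remaining sections apply the same observation to other results of [10]. They are not needed for Theorem 2.

### 1.1 Background

Wolpert and Macready [11] proved that all non-repeating algorithms have the same average performance over all functions between two finite sets. Schumacher, Vose and Whitley [9] sharpened this as follows. Let $P(f)$ be the set of functions $f\circ\sigma$, where $\sigma$ permutes the domain. A set is *closed under permutation* if it contains $P(f)$ whenever it contains $f$.

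**THEOREM 1 (SHARPENED NFL).** *All deterministic, non-repeating algorithms have the same traces over a set of functions between two finite sets if and only if the set is closed under permutation.*

Theorem 1 is not assumed here. It is derived in Section 2.2.

The proofs in [11] and in Droste, Jansen and Wegener [2] proceed by induction. The standard short route to the trace bijection is that of [9], and it has two steps. One compares two runs to show that equal traces come from equal functions. One then counts to show that every trace occurs. Joyce and Herrmann [6] instead use a counting argument on the trace trees of English [4]. Rowe, Vose and Wright [8] give a set-theoretic treatment for arbitrary domains. Duéñez-Guzmán and Vose [3] study restricted benchmarks and limited numbers of steps. McDermott [7] surveys this literature.

The idea of supplying values to an algorithm before choosing the function is not ours. It is Culberson's adversary [1], it is implicit in trace trees, and it is the procedure XDT of [10]. Our contribution is to use it as an equivalence, so that existence and uniqueness of the function come together from the definition of a trace.

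### 1.2 A Small Example

Write a function $f:\{1,2,3\}\to\{0,1\}$ as the string $f(1)f(2)f(3)$. Algorithm $B$ samples 1, 2, 3, so its trace is that string. Algorithm $A$ samples 2 first. It continues with 1, 3 if it sees 0, and with 3, 1 if it sees 1.

On which functions does $A$ have trace 100? These values send $A$ to the points 2, 3, 1. The question therefore reads $f(2)=1$, $f(3)=0$, $f(1)=0$, and so it already states its only answer, $f=010$. Likewise, trace 010 means $f=100$. Thus $A$ and $B$ have the same traces over $\{100,010\}$, although this set omits 001.

## 2. FOCUSED NO FREE LUNCH

### 2.1 Deterministic Search Algorithms

Let $X$ and $Y$ be nonempty finite sets, and let $N=|X|$. An *algorithm* is a deterministic rule which, given the points sampled so far and any values reported for them, chooses an unsampled point of $X$.

The algorithm chose the earlier points itself, so its $i$th point depends only on the earlier values. We write this point as $A(y_1,\dots,y_{i-1})$. No point is chosen twice, so for every $y\in Y^N$ these $N$ points list $X$.

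**DEFINITION 1.** *The* trace *$\mathrm{tr}_A(f)$ of $A$ on $f\in Y^X$ is the sequence $y\in Y^N$ defined by*

$$y_i=f\big(A(y_1,\dots,y_{i-1})\big),\qquad i=1,\dots,N. \tag{1}$$

*A set $S\subseteq Y^X$ is* focused *for a set of algorithms $\mathcal A$ if $\mathrm{tr}_A(S)=\mathrm{tr}_B(S)$ for all $A,B\in\mathcal A$.*

**THEOREM 2 (FOCUSED NFL).** *Every map $\mathrm{tr}_A:Y^X\to Y^N$ is a bijection. Given any set of algorithms $\mathcal A$, let $G$ be the group generated by the maps $\mathrm{tr}_A^{-1}\circ\mathrm{tr}_B$ with $A,B\in\mathcal A$. The sets focused for $\mathcal A$ are exactly the unions of orbits of $G$. In particular, the orbit $Gf$ is the smallest focused set containing $f$.*

PROOF. Fix $y\in Y^N$ and read (1) as equations for an unknown $f$. The points $A(y_1,\dots,y_{i-1})$ do not depend on $f$, and they list $X$ without repetition. So (1) prescribes one value at each point, and has exactly one solution. Thus $\mathrm{tr}_A$ is a bijection.

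Hence $\mathrm{tr}_A(S)=\mathrm{tr}_B(S)$ if and only if $\mathrm{tr}_A^{-1}\circ\mathrm{tr}_B$ maps $S$ onto itself. This holds for all $A,B\in\mathcal A$ exactly when $G$ preserves $S$, that is, when $S$ is a union of orbits. □

Over a focused set, each algorithm of $\mathcal A$ produces the same traces, once each. Every performance measure computed from the trace therefore has the same total for all of them. Conversely, if $S$ is not focused, the indicator of a single trace distinguishes two of the algorithms.

### 2.2 Path Search and Closure

We next name the solution of (1). For $y\in Y^m$ with $1\le m\le N$, define the *table*

$$A[y]=\big\{\big(A(y_1,\dots,y_{i-1}),\,y_i\big): 1\le i\le m\big\}.$$

We identify functions with their graphs, so $A[y]$ is a function on $m$ points of $X$. For $m=N$ it is $\mathrm{tr}_A^{-1}(y)$.

A *path-search* algorithm samples in a fixed order $\pi_A:\{1,\dots,N\}\to X$. As in Igel and Toussaint [5], such algorithms supply the "only if" half of Theorem 1.

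**COROLLARY 1.** *For every $\mathcal A$ and $f$ we have $Gf\subseteq P(f)$. Equality holds if $\mathcal A$ contains every path-search algorithm. Consequently Theorem 1 holds.*

PROOF. Let $y=\mathrm{tr}_B(f)$. The generator $\mathrm{tr}_A^{-1}\circ\mathrm{tr}_B$ sends $f=B[y]$ to $A[y]$, which is a rearrangement of the same $N$ values. Inverses of generators are generators, so $Gf\subseteq P(f)$. As $A$ ranges over the path-search algorithms, every rearrangement occurs. Theorem 1 is now Theorem 2 for the set of all algorithms. □

For two path-search algorithms, $A[y]=y\circ\pi_A^{-1}$ and $\mathrm{tr}_B(f)=f\circ\pi_B$. So $G$ is generated by $f\mapsto f\circ\pi_B\circ\pi_A^{-1}$. If the two orders differ by one exchange and $f$ is injective, then $|Gf|=2$ while $|P(f)|=N!$.

### 2.3 Algorithms Limited to m Steps

Fix $1\le m\le N$, and let $\mathrm{tr}^m_A(f)$ be the first $m$ entries of the trace. The first $m$ equations of (1) say that

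$$\mathrm{tr}_A^m(f)=y\iff A[y]\subseteq f. \tag{2}$$

A set is *$m$-focused* for $A$ and $B$ if their $m$-step traces over the set agree, counted with multiplicity.

A union of tables is *consistent* if it gives no point two different values. To *overwrite* $f$ with a consistent union is to use its values where it is defined, and those of $f$ elsewhere.

### 2.4 Benignly Interacting Algorithms

Fix $A$, $B$ and $f$, and put

$$u=\mathrm{tr}^m_A(f),\qquad v=\mathrm{tr}^m_B(f),\qquad R=A[v]\cup B[u].$$

**DEFINITION 2.** *$A$ and $B$* benignly interact *on $f$ if $R$ is consistent.*

This is Definition 3 of [10], where the arrays $D^*$ and $V^*$ hold the points and values of our two tables. The next theorem gives Lemma 4 of [10], with a converse and a corrected count.

**THEOREM 3.** *A function $g$ with $\mathrm{tr}^m_A(g)=v$ and $\mathrm{tr}^m_B(g)=u$ exists if and only if $A$ and $B$ benignly interact on $f$. In that case, with $r=|R|\le 2m$:*

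1. *There are exactly $|Y|^{N-r}$ such functions, and one of them differs from $f$ at no more than $2m$ points.*
2. *If $f:X\to Y$ is a bijection, then exactly $(N-r)!$ of them are bijections when $R$ is injective, and none are otherwise.*

PROOF. By (2), the two conditions on $g$ say precisely that $R\subseteq g$. This is possible exactly when $R$ is consistent. The other $N-r$ values are then free, which gives both counts. Overwriting $f$ with $R$ changes at most $2m$ values. □

Each value in $R$ is a value of $f$. The overwritten function is therefore described by $f$ together with at most $2m$ pairs of points, which take $O(m\log N)$ bits. If $f$ is compressible, meaning that it has a description of length polynomial in $\log N$, and $m$ is also polynomial in $\log N$, then this $g$ is compressible.

For bijective $f$, the count stated in [10] is $(N-m)!$, which is not exact in general. Take $N=4$ and $m=2$, and let $A$ sample 1, 2 while $B$ samples 3, 4. Then $g$ is unique, but $(N-m)!=2$.

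The stated count is valid as a lower bound on the number of all $g$ in the regime that [10] considers, where $m$ is polynomial in $\log N$ and $N$ is large. Indeed, whenever $(2m+1)\ln N\le N-1$,

$$(N-m)!\le N!\le N^{N+1}e^{1-N}\le N^{N-2m}\le N^{N-r}.$$

The second inequality follows from $\ln N!\le\ln N+\int_1^N\ln t\,dt$.

### 2.5 Constructing Other Sets

When the interaction is not benign, Whitley and Rowe look for an $m$-focused set with the heuristic BUILD.TRACES. Tables give a construction that always succeeds, with a bound independent of $N$.

**THEOREM 4.** *For any two algorithms $A,B$, any $f$ and any $1\le m\le N$, there is an $m$-focused set which contains $f$ and has at most $(2m)^m$ members. It can be chosen so that each member differs from $f$ at no more than $2m$ points.*

PROOF. Let $Z$ be the set of values occurring in $u$ or $v$, so $|Z|\le 2m$. For $a,b\in Z^m$, write $a\to b$ if $A[a]\cup B[b]$ is consistent.

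By Theorem 2 with codomain $Z$, the map $z=\mathrm{tr}_A^{-1}\circ\mathrm{tr}_B$ permutes the finite set $Z^X$. By (2), every $g\in Z^X$ satisfies

$$\mathrm{tr}_A^m(g)\to\mathrm{tr}_B^m(g)=\mathrm{tr}_A^m(zg).$$

Extend $A[u]\cup B[v]$, which is part of $f$, to a function $h\in Z^X$. The sequence $h,zh,z^2h,\dots$ returns to $h$, so its $m$-step traces under $A$ give a closed walk starting with $u\to v$. Taking a shortest route from $v$ back to $u$, we obtain a cycle

$$u=w_0\to w_1\to\cdots\to w_k=w_0,\qquad w_1=v,$$

in which $w_0,\dots,w_{k-1}$ are distinct. (If $u=v$, then $k=1$.) Hence $k\le|Z|^m\le(2m)^m$.

For $0\le i<k$, let $f_i$ be $f$ overwritten with $A[w_i]\cup B[w_{i+1}]$. Then $f_0=f$, and by (2) the $m$-step traces of $A$ and $B$ on $f_i$ are $w_i$ and $w_{i+1}$. So the $f_i$ are distinct, and over them each algorithm produces each of $w_0,\dots,w_{k-1}$ exactly once. □

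## 3. DISCUSSION AND CONCLUSIONS

Written out in full, the standard proof of Focused No Free Lunch has three steps: a comparison of two runs, a count of traces, and the passage to orbits. In the proof of Theorem 2, the first two are replaced by the observation that equations (1) are a table of $f$. The only recursion left is the one that defines a run. The proof also displays the inverse of the trace map, and it never uses the finiteness of $Y$.

The saving is modest in absolute terms, because the earlier arguments are already short. Our proof streamlines the adversary idea of [1] and is not a new method. Our account of [3, 4, 6, 8, 9] rests partly on the survey [7] and on recollection, so we cannot exclude that an equally brief formulation appears in one of them.

The gain is larger when search is limited to $m$ steps. There the single equivalence (2) replaces the four arrays and the case analysis used for benign interaction. It also replaces the potential functions and heuristic procedures used for other pairs of algorithms by a proof, although the sets it guarantees may be far larger than the examples in [10].

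## 4. REFERENCES

[1] J. Culberson. On the futility of blind search: An algorithmic view of "No Free Lunch". *Evolutionary Computation*, 6:109–127, 1998.

[2] S. Droste, T. Jansen, and I. Wegener. Optimization with randomized search heuristics: The (A)NFL theorem, realistic scenarios, and difficult functions. *Theoretical Computer Science*, 287(1):131–144, 2002.

[3] E. Duéñez-Guzmán and M. Vose. No Free Lunch and benchmarks. *Evolutionary Computation*, 21(2):293–312, 2013.

[4] T. English. On the structure of sequential search: Beyond "No Free Lunch". In *EvoCOP 2004*. Springer LNCS, 2004.

[5] C. Igel and M. Toussaint. Recent results on No-Free-Lunch theorems for optimization. arXiv:cs/0303032, 2003.

[6] T. Joyce and J. M. Herrmann. A review of No Free Lunch theorems, and their implications for metaheuristic optimisation. In *Nature-Inspired Algorithms and Applied Optimization*. Springer, 2018.

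[7] J. McDermott. When and why metaheuristics researchers can ignore "No Free Lunch" theorems. arXiv:1906.03280, 2019.

[8] J. Rowe, M. Vose, and A. Wright. Reinterpreting No Free Lunch. *Evolutionary Computation*, 17(1):117–129, 2009.

[9] C. Schumacher, M. Vose, and D. Whitley. The No Free Lunch and problem description length. In *GECCO-01*, pages 565–570. Morgan Kaufmann, 2001.

[10] D. Whitley and J. Rowe. Focused No Free Lunch theorems. In *GECCO-08*. ACM, 2008.

[11] D. Wolpert and W. Macready. No Free Lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82, 1997.
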